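# Homogeneous Lévy copulas of Poisson–Dirichlet vectors can be learned at the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependent Poisson–Dirichlet processes can be built by linking stable completely random measures through a Lévy copula. We ask whether this copula can be recovered from one sample per component, when the jumps are seen only through ties. The copula may be any homogeneous Lévy copula in a fixed dimension. The discounts are unknown, possibly unequal, and lie in a known compact subinterval of $(0,1)$. Using each sample up to its $k$-th distinct value, we construct an estimator whose uniform error on the unit cube exceeds $\epsilon$ with probability at most $Me^{-ck\epsilon^2}$. No smoothness is required and the resulting rate is minimax. The estimator keeps this rate under absolutely continuous changes of measure, which covers the tilted vectors of Leisen and Lijoi and hierarchical Pitman–Yor processes. Along any given increasing sequence of sample sizes, the posterior of the copula contracts at the same rate, up to an iterated logarithm, for prior-almost every parameter. A non-constructive argument shows that an arbitrarily small contamination of the prior gives contraction at every parameter.

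*AMS subject classifications:* 62G20, 62F15, 62H05, 60G57

*Keywords:* Bayesian nonparametric statistics; Lévy copula; Minimax rate; Partial exchangeability; Poisson–Dirichlet process; Posterior contraction

## 1. Introduction

Dependent random probability measures allow several samples to share information, and the dependence built into the prior decides how this is done. For the two-parameter Poisson–Dirichlet process PD$(\sigma,\theta)$ of [20], Leisen and Lijoi [15] proposed to specify the dependence by a Lévy copula $C$ acting on stable completely random measures (CRMs). Their main example is the Lévy–Clayton family

$$C_\lambda(\boldsymbol x)=(x_1^{-\lambda}+\dots+x_d^{-\lambda})^{-1/\lambda},\qquad\lambda>0, \tag{1}$$

with $d=2$. They obtained explicit formulas for $\lambda=1/\sigma$, and left inference with a free dependence parameter for later work.

The copula (1) is homogeneous, meaning that $C(r\boldsymbol x)=rC(\boldsymbol x)$. Many other dependent priors with power-law behaviour also correspond to a homogeneous Lévy copula, possibly after a change of measure. Examples are the multivariate extension in [23], the additive stable model in [17], compound random measures with a stable directing measure [13] and the hierarchical Pitman–Yor process [2]. The dependence in such priors has mostly been studied as a feature to be chosen and quantified; see [4,11]. Here we ask whether the data can determine it, with no parametric assumption and a fixed number of samples.

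The difficulty is that the jumps of the CRMs are not observed. A sample containing $k$ species has about $\sigma k$ singletons, and a singleton says little about its own jump. Species seen $m$ times reveal their jumps with relative error $m^{-1/2}$, but only about $km^{-\sigma}$ species are seen at least that often. Balancing these two effects suggests the rate $k^{-1/(2+2\sigma)}$.

We show that the optimal rate is $k^{-1/2}$, as if $k$ jumps had been observed exactly. For all homogeneous Lévy copulas and all discounts $\sigma_1,\dots,\sigma_d$ in a compact subinterval of $(0,1)$, a single estimator satisfies

$$\mathbb P\Big[\sup_{\boldsymbol x\in[0,1]^d}|\hat C_k(\boldsymbol x)-C(\boldsymbol x)|>\epsilon\Big]\le Me^{-ck\epsilon^2}.$$

This is an analogue of the Dvoretzky–Kiefer–Wolfowitz inequality [7]. It yields the minimax rate $(\min_i n_i^{\sigma_i})^{-1/2}$ for arbitrary sample sizes $n_1,\dots,n_d$. On the same parameter space, and along a given sequence of sample sizes, we also prove that there are priors whose posterior attains this rate, up to an iterated logarithm, at every parameter.

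To our knowledge, earlier work on estimating Lévy copulas assumes that jumps or increments of the process are observed; see [8] for a parametric model, [1] for high-frequency data and [19] for low-frequency data. Estimation of the power-law index from one species sample is studied in [10]. Posterior concentration for the base measure of a hierarchical Dirichlet process is obtained in [18] as the number of groups grows. Our problem is also related to learning a mixing distribution from binomial counts [21], where the number of trials limits the attainable accuracy.

Two ideas are borrowed. We combine different accuracies through a telescoping sum, as in multilevel Monte Carlo [12]. The existence of good priors is proved by the fixed-point argument behind Levin's neutral measures [16]. A further ingredient, Lemma 2, prevents unknown and unequal discounts from costing a logarithmic factor.

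Section 2 defines the model. Section 3 proves the exponential inequality and Section 4 derives the minimax rate. Section 5 gives an explicit estimator for a common discount and discusses examples. Section 6 deals with the posterior distribution.

## 2. A multivariate PD process

Fix $d\ge2$ and $0<\sigma_-<\sigma_+<1$. Unless otherwise stated, $M$, $c$ and the constants implied by $\lesssim$ are positive, depend only on $(d,\sigma_-,\sigma_+)$, and may change from line to line. Operations and inequalities on vectors are coordinatewise, and $|\cdot|$ is the maximum norm.

A positive Lévy copula [14] is described by a measure $\Lambda$ on $(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ with $\Lambda\{z_i\le x\}=x$ for all $i$ and all finite $x>0$. For $I\subset\{1,\dots,d\}$ with at least two elements, put

$$C_I(\boldsymbol x)=\Lambda\{z_i\le x_i\text{ for all }i\in I\},\qquad C=C_{\{1,\dots,d\}}.$$

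The marginal condition implies

$$|C_I(\boldsymbol x)-C_I(\boldsymbol x')|\le\sum_i|x_i-x_i'|. \tag{2}$$

We assume that $\Lambda$ is *homogeneous*, that is, $\Lambda(rB)=r\Lambda(B)$ for $r>0$. In polar coordinates, $\Lambda$ is then the image of $\mathrm dr\,H(\mathrm d\boldsymbol w)$ under $(r,\boldsymbol w)\mapsto r/\boldsymbol w$, where $H$ is a measure on the unit simplex with $\int w_i\,\mathrm dH=1$ for each $i$. The measure $H$ may have atoms and may charge the faces of the simplex.

Let $\Phi$ be the set of pairs $\phi=(\boldsymbol\sigma,\Lambda)$ with $\boldsymbol\sigma\in[\sigma_-,\sigma_+]^d$ and $\Lambda$ homogeneous. With the weak topology for $H$, it is compact and metrizable. Our loss function is

$$\rho(\phi,\phi')=|\boldsymbol\sigma-\boldsymbol\sigma'|+\max_I\sup_{\boldsymbol x\in[0,1]^d}|C_I(\boldsymbol x)-C'_I(\boldsymbol x)|.$$

It is continuous, by (2) and the formula $C_I(\boldsymbol x)=\int\min_{i\in I}x_iw_i\,\mathrm dH$.

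Let $(\boldsymbol z(s))_s$ be a Poisson process with intensity $\Lambda$. Its points, called *species*, carry independent labels $Z_s$ from a non-atomic distribution. Set

$$y_i(s)=\{\Gamma(1-\sigma_i)z_i(s)\}^{-1/\sigma_i},\qquad\tilde\mu_i=\sum_sy_i(s)\delta_{Z_s},\qquad T_i=\sum_sy_i(s). \tag{3}$$

Then $\tilde\mu_i$ is a $\sigma_i$-stable CRM with Laplace exponent $u^{\sigma_i}$, and $\tilde p_i=\tilde\mu_i/T_i$ is a PD$(\sigma_i,0)$ process. Given these measures, the observations $X_{i,j}\sim\tilde p_i$, $j\ge1$, are all independent. We write $\mathbb P_\phi$ for the resulting probability.

A model is *dominated by* $\mathbb P_\phi$ if it arises in the same way after an absolutely continuous change of the law of $(\tilde\mu_1,\dots,\tilde\mu_d)$. In particular, for $\boldsymbol\theta\in[0,\infty)^d$ define

$$\frac{\mathrm d\mathbb P_{\phi,\boldsymbol\theta}}{\mathrm d\mathbb P_\phi}=\frac{\prod_iT_i^{-\theta_i}}{\mathbb E_\phi\prod_iT_i^{-\theta_i}}. \tag{4}$$

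For fixed $\boldsymbol\theta$ these densities are bounded in $L^2$ uniformly over $\Phi$, by Hölder's inequality for the numerator and Jensen's inequality for the denominator. Formula (4) is the tilt used in [15], normalized jointly. Its marginals need not be exactly PD$(\sigma_i,\theta_i)$: if all the $\tilde\mu_i$ coincide, they are PD$(\sigma,\sum_i\theta_i)$. Nothing below depends on the exact marginal laws.

Some restriction such as homogeneity is unavoidable. If two measures $\Lambda$ are equivalent and differ only on a set of finite mass, the corresponding Poisson processes have equivalent laws. Even infinite samples cannot then separate them.

It is convenient to place the observations in continuous time. For each $i$, the statistician generates the arrival times $G_{i,1}<G_{i,2}<\cdots$ of an independent unit-rate Poisson process, and we assign to $X_{i,j}$ the time $G_{i,j}/T_i$. Given the CRMs, species $s$ then appears in sample $i$ at rate $y_i(s)$, independently over $(s,i)$. Its $m$-th appearance occurs at

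$$\tau_{i,m}(s)=\gamma_{i,m}(s)/y_i(s),$$

where the sequences $(\gamma_{i,m}(s))_{m\ge1}$ are independent unit-rate Poisson arrival times, independent of the $\boldsymbol z(s)$. The number of species discovered in sample $i$ by time $u$ is a Poisson process with mean $u^{\sigma_i}$.

## 3. Recovering the copula from the partition

Fix $k\ge1$, and let $\tau_i^*$ be the time at which sample $i$ shows its $k$-th distinct species. Then

$$A_i=(\tau_i^*)^{\sigma_i}/k$$

is distributed as the mean of $k$ standard exponential variables. Define

$$\xi_{m,i}(s)=\log\frac{m\,\tau_i^*}{\tau_{i,m}(s)},\qquad\hat U_m(\boldsymbol t)=\frac1k\#\{s:\boldsymbol\xi_m(s)\ge\boldsymbol t\},\qquad\hat R_i=\frac1k\#\{s:\xi_{1,i}(s)\ge1\}.$$

The unknown $T_i$ cancels in $\xi_{m,i}$. Hence $\hat R_i$, and $\hat U_m(\boldsymbol t)$ for $\boldsymbol t\ge\log m$, can be computed from the $G_{i,j}$ and the ties observed when each sample is stopped at its $k$-th species.

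We now define the corresponding model quantities. Let $\zeta_{m,i}=\log(\gamma_{i,m}/m)$ for a generic species. For $\phi\in\Phi$ and $\boldsymbol a\in(1/2,3/2)^d$, set

$$U(\boldsymbol t)=C\Big(\frac{a_1e^{-\sigma_1t_1}}{\Gamma(1-\sigma_1)},\dots,\frac{a_de^{-\sigma_dt_d}}{\Gamma(1-\sigma_d)}\Big),\qquad U_m(\boldsymbol t)=\mathbb E\,U(\boldsymbol t+\boldsymbol\zeta_m). \tag{5}$$

Put $V_0=U_1$ and $V_l=U_{2^l}-U_{2^{l-1}}$ for $l\ge1$, and define $\hat V_l$ from the $\hat U_m$ in the same way. Thus $\hat V_l$ is observable on the orthant $O_l=[l\log2,\infty)^d$. By (2) and Lemma 9 in Appendix A,

$$\sup_{O_0}|U_m-U|\lesssim m^{-1/2}. \tag{6}$$

Call a function $V$ on $\mathbb R^d$ *$\boldsymbol\sigma$-homogeneous* if $V(\boldsymbol t+w/\boldsymbol\sigma)=e^{-w}V(\boldsymbol t)$ for all $\boldsymbol t$ and all real $w$. The functions $U$, $U_m$ and $V_l$ have this property. It is preserved by the averaging operators

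$$S_{\boldsymbol\beta}V(\boldsymbol t)=\int_0^1V(\boldsymbol t+w/\boldsymbol\beta)\,\mathrm dw,\qquad\boldsymbol\beta\in(0,1)^d.$$

Averaging reduces the variance of $\hat V_l$. In the right direction it loses no information, since $S_{\boldsymbol\sigma}U=(1-e^{-1})U$.

For $0<\epsilon\le1/2$, we say that $(\phi,\boldsymbol a)$ *fits at tolerance* $\epsilon$ if the following conditions hold.

* **(F1)** $|a_i-1|<\epsilon$ and $|\hat R_i-e^{-\sigma_i}|<\epsilon$ for every $i$.
* **(F2)** With $\bar\sigma=\max_i\sigma_i$, for every $l\ge0$ such that $2^l\le\epsilon^{-2}$,
$$\sup_{\boldsymbol\beta}\sup_{O_l}\big|S_{\boldsymbol\beta}(\hat V_l-V_l)\big|<\frac{\epsilon\,2^{-l\bar\sigma}}{(1+l)^3}.$$
* **(F3)** The analogue of (F2) holds for every subset $I$ of at least two samples, with $C_I$ and $\max_{i\in I}\sigma_i$ in place of $C$ and $\bar\sigma$.

A pair that fits at one tolerance fits at all larger ones. We first show that the true parameter fits with high probability.

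**Lemma 1.** *Under $\mathbb P_\phi$, the pair $(\phi,\boldsymbol A)$ fits at tolerance $\epsilon$ with probability at least $1-Me^{-ck\epsilon^2}$.*

**Proof.** We may assume $k\epsilon^2\ge1$. The variable $k\hat R_i$ is binomial with parameters $(k-1,e^{-\sigma_i})$. Chernoff bounds for $\hat R_i$ and $A_i$ therefore take care of (F1). It remains to treat (F2), since (F3) is the same statement for a subvector.

Let $\xi^\circ_{m,i}=\xi_{m,i}-\sigma_i^{-1}\log A_i$. By (3),

$$\xi^\circ_{m,i}(s)\ge t\iff z_i(s)\le\frac{k\,e^{-\sigma_i(t+\zeta_{m,i}(s))}}{\Gamma(1-\sigma_i)}. \tag{7}$$

By homogeneity, $\#\{s:\boldsymbol\xi^\circ_m(s)\ge\boldsymbol t\}$ has mean $kU_m(\boldsymbol t)$, computed with $\boldsymbol a=\boldsymbol1$. Translating $\boldsymbol t$ by $-\boldsymbol\sigma^{-1}\log\boldsymbol A$ turns this count into $k\hat U_m(\boldsymbol t)$ and turns $\boldsymbol a=\boldsymbol1$ into $\boldsymbol a=\boldsymbol A$. Under (F1) the translation is at most $b_0=\sigma_-^{-1}\log2$ in each coordinate.

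Write $m=2^l$. Under (F1), the supremum in (F2) is therefore at most $Y_l/k$, where

$$Y_l=\sup_f\Big|\sum_sf(s)-\mathbb E\sum_sf(s)\Big|.$$

Here $f$ ranges over the functions

$$f=g(\boldsymbol\xi^\circ_m)-g(\boldsymbol\xi^\circ_{m/2}),\qquad g(\boldsymbol\xi)=\min\Big\{1,\min_i\beta_i(\xi_i-t_i)_+\Big\},$$

with $\boldsymbol\beta\in(0,1)^d$ and $\boldsymbol t\ge\log m-b_0$. Terms involving $m/2$ are omitted when $l=0$.

Species absent from some population have $f=0$ and can be discarded. In the variables $(\boldsymbol\xi^\circ_m,\boldsymbol\xi^\circ_{m/2})$, the subgraph of $f$ is a Boolean combination of a bounded number of half-spaces. The class is thus VC-subgraph, with index bounded in terms of $d$. By continuity in $(\boldsymbol\beta,\boldsymbol t)$, the supremum may be taken over a countable subclass.

Choose $j$ with $\sigma_j=\bar\sigma$. Since $g$ is 1-Lipschitz with values in $[0,1]$, the class has the envelope

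$$F=\Delta\,\mathbb 1\{\max(\xi^\circ_{m,j},\xi^\circ_{m/2,j})\ge\log m-b_0\},\qquad\Delta=\min\{1,|\boldsymbol\zeta_m-\boldsymbol\zeta_{m/2}|\},$$

where $\Delta=1$ if $l=0$. By (7), given the marks $\gamma$, the set in the indicator has $\Lambda$-measure at most

$$Mkm^{-\bar\sigma}\big(e^{-\bar\sigma\zeta_{m,j}}+e^{-\bar\sigma\zeta_{m/2,j}}\big).$$

Fix $q\in(1,1/\sigma_+)$, with conjugate exponent $q'$. By Lemma 9, the last bracket is bounded in $L^q$, and $\mathbb Ee^{cm\Delta^2}\le M$. By convexity, after decreasing $c$, we have $\|e^{v\Delta^2}-1\|_{q'}\lesssim v/m$ for $0\le v\le cm$. If $\mathcal I$ denotes the intensity of the marked Poisson process, Hölder's inequality now gives

$$\int(e^{vF^2}-1)\,\mathrm d\mathcal I\lesssim v\,k\,m^{-1-\bar\sigma},\qquad0\le v\le cm.$$

Lemma 10 in Appendix A then yields

$$\mathbb Ee^{\kappa Y_l}\le2\exp\{M\kappa^2km^{-1-\bar\sigma}\},\qquad0\le\kappa\le c\sqrt m. \tag{8}$$

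Take $\kappa$ to be a small constant times $\epsilon m(1+l)^{-3}$, which is allowed because $\epsilon\sqrt m\le1$. Markov's inequality gives

$$\mathbb P\Big[Y_l\ge\frac{k\epsilon m^{-\bar\sigma}}{(1+l)^3}\Big]\le2\exp\Big\{-ck\epsilon^2\,\frac{2^{l(1-\bar\sigma)}}{(1+l)^6}\Big\}\le2e^{-c'k\epsilon^2(1+l)}.$$

The last step uses $\bar\sigma\le\sigma_+<1$. Summing over $l$ completes the proof. □

Condition (F2) controls $V_l$ only on $O_l$, which corresponds to frequent species. Homogeneity carries this information back to $O_0$. However, two candidates with different discounts are homogeneous along different directions, and these directions drift apart over a long distance. The next lemma deals with this by alternating between them.

**Lemma 2.** *Let $V$ be $\boldsymbol\sigma$-homogeneous and $V'$ be $\boldsymbol\sigma'$-homogeneous, with all discounts at most $\sigma_*$. Suppose that $|V-V'|\le\delta$ on $[b,\infty)^d$, where $b\ge0$, and let $J=\lceil\sigma_*b\rceil+1$. Then $|V-V'|\le2Je^J\delta$ on $[0,\infty)^d$.*

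**Proof.** Fix $\boldsymbol t\ge0$ and put $\boldsymbol t_{p,q}=\boldsymbol t+p/\boldsymbol\sigma+q/\boldsymbol\sigma'$ for integers $p,q\ge0$. This point lies in $[b,\infty)^d$ whenever $p+q\ge J-1$. For $p+q=J-1$ we therefore have

$$|V'(\boldsymbol t_{p,q+1})-V(\boldsymbol t_{p+1,q})|=e^{-1}|V'(\boldsymbol t_{p,q})-V(\boldsymbol t_{p,q})|\le\delta,$$

and also $|V(\boldsymbol t_{p+1,q})-V'(\boldsymbol t_{p+1,q})|\le\delta$. Chaining these inequalities for $p=0,\dots,J-1$ gives $|V'(\boldsymbol t_{0,J})-V(\boldsymbol t_{J,0})|\le2J\delta$. Finally, $V'(\boldsymbol t)=e^JV'(\boldsymbol t_{0,J})$ and $V(\boldsymbol t)=e^JV(\boldsymbol t_{J,0})$. □

**Lemma 3.** *If $(\phi,\boldsymbol a)$ and $(\phi',\boldsymbol a')$ both fit at tolerance $\epsilon$, then $\rho(\phi,\phi')\lesssim\epsilon$.*

**Proof.** By (F1), $|\boldsymbol a-\boldsymbol a'|+|\boldsymbol\sigma-\boldsymbol\sigma'|\lesssim\epsilon$. Let $L$ be the largest integer with $2^L\le\epsilon^{-2}$, and let $\sigma_*=\max(\bar\sigma,\bar\sigma')$. Since $L\epsilon$ is bounded, so is $2^{L|\bar\sigma-\bar\sigma'|}$. Applying (F2) to both pairs with $\boldsymbol\beta=\boldsymbol\sigma$, we obtain

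$$\sup_{O_l}|S_{\boldsymbol\sigma}V_l-S_{\boldsymbol\sigma}V_l'|\lesssim\epsilon\,2^{-l\sigma_*}(1+l)^{-3},\qquad l\le L.$$

These two functions are $\boldsymbol\sigma$-homogeneous and $\boldsymbol\sigma'$-homogeneous, respectively. By Lemma 2 with $b=l\log2$, they differ by at most $M\epsilon(1+l)^{-2}$ on $O_0$. Summing over $l\le L$ and using (6) with $m=2^L$ gives

$$\sup_{O_0}|S_{\boldsymbol\sigma}U-S_{\boldsymbol\sigma}U'|\lesssim\epsilon.$$

By (2), $|S_{\boldsymbol\sigma}U'-S_{\boldsymbol\sigma'}U'|\lesssim\epsilon$ on $O_0$. Since $S_{\boldsymbol\sigma}U=(1-e^{-1})U$ and $S_{\boldsymbol\sigma'}U'=(1-e^{-1})U'$, it follows that $|U-U'|\lesssim\epsilon$ on $O_0$.

The arguments of $C$ and $C'$ in (5) differ by at most $M\epsilon$, uniformly in $\boldsymbol t\in O_0$. The first of them ranges over a set containing $(0,c]^d$. Hence $|C-C'|\lesssim\epsilon$ on $[0,c]^d$ by (2), and then on $[0,1]^d$ by homogeneity. The same argument, based on (F3), applies to each $C_I$. □

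We can now define the estimator. Enumerate a countable dense subset of $\Phi\times(1/2,3/2)^d$. Among the tolerances $2^{-1},\dots,2^{-k}$, take the smallest at which some pair in the list fits, and let $\hat\phi_k$ be the parameter in the first such pair. If no pair fits, use a fixed element of $\Phi$. The estimator depends only on the auxiliary times and on the ties observed up to the $k$-th distinct value of each sample.

**Theorem 4.** *There are $M,c>0$, depending only on $(d,\sigma_-,\sigma_+)$, such that for all $k\ge1$ and $\epsilon>0$,*

$$\sup_{\phi\in\Phi}\mathbb P_\phi\big[\rho(\hat\phi_k,\phi)>\epsilon\big]\le Me^{-ck\epsilon^2}. \tag{9}$$

*For fixed $\boldsymbol\theta\in[0,\infty)^d$, the same estimator satisfies (9) under $\mathbb P_{\phi,\boldsymbol\theta}$, with $c/2$ in place of $c$ and with $M$ also depending on $\boldsymbol\theta$.*

**Proof.** By (2), homogeneity and dominated convergence, $U_m$ depends continuously on $(\phi,\boldsymbol a)$, uniformly on $O_0$. The pairs that fit at a given tolerance therefore form an open set.

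Suppose that $(\phi,\boldsymbol A)$ fits at $\epsilon'\in\{2^{-1},\dots,2^{-k}\}$. Then some pair in the list does too, so the selected pair fits at $\epsilon'$. Lemma 3 gives $\rho(\hat\phi_k,\phi)\lesssim\epsilon'$. By Lemma 1 this has probability at least $1-Me^{-ck\epsilon'^2}$.

Rounding to a dyadic tolerance proves (9). Indeed, $\rho\le2$, and (9) is trivial for a suitable $M$ when $k\epsilon^2$ is bounded. The last assertion follows from the Cauchy–Schwarz inequality and the $L^2$ bound on (4). □

## 4. The minimax rate

Suppose now that the sample sizes $n_1,\dots,n_d$ are given. Let $K_i$ be the number of distinct values in sample $i$, and put

$$K=\min_iK_i,\qquad N=\min_in_i^{\sigma_i}.$$

Let $\hat\phi$ be $\hat\phi_k$, where $k$ is the largest power of two not exceeding $K$, and let $\hat C$ be its copula.

**Theorem 5.** (i) *The variables $\sqrt N\rho(\hat\phi,\phi)$ are tight under $\mathbb P_\phi$, uniformly over $\phi\in\Phi$ and all sample sizes. The same holds under $\mathbb P_{\phi,\boldsymbol\theta}$ for fixed $\boldsymbol\theta\ge0$. Under any fixed model dominated by $\mathbb P_\phi$, one has $\rho(\hat\phi,\phi)=O_P(N^{-1/2})$.*

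(ii) *For every $\boldsymbol\sigma\in[\sigma_-,\sigma_+]^d$, all sample sizes and every possibly randomized estimator $\hat t$,*

$$\sup_{\Lambda\ \mathrm{homogeneous}}\mathbb P_{(\boldsymbol\sigma,\Lambda)}\big[|\hat t-C(1,\dots,1)|\ge cN^{-1/2}\big]\ge\frac14.$$

**Proof.** (i) The count $K_i\ge1$ is the value of a unit-rate Poisson process at $(G_{i,n_i}/T_i)^{\sigma_i}$. The variables $\log(G_{i,n_i}/n_i)$ and $\log T_i$ are uniformly tight. By monotonicity of the Poisson process, so is $\log(K/N)$.

Hence, outside an event of arbitrarily small probability, $k$ is one of a bounded number of powers of two comparable to $N$. Apply (9) to each of them. The remaining assertions follow from the $L^2$ bound on (4) and from absolute continuity.

(ii) Assume that $N=n_d^{\sigma_d}$. Let $\Lambda_1$ be the image of Lebesgue measure under $x\mapsto(x,\dots,x)$. Let $\Lambda_0$ be the sum of its images under $x\mapsto(x,\dots,x,\infty)$ and $x\mapsto(\infty,\dots,\infty,x)$. Then $\Lambda_t=t\Lambda_1+(1-t)\Lambda_0$ is homogeneous and has $C(1,\dots,1)=t$.

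Put $u=(BN)^{1/\sigma_d}$ with $B\ge1$. Consider the record that shows, for each species, its label, its coordinate $z_1$ and its appearances in sample $d$ up to time $u$. Species with $z_1=\infty$ and no appearance are omitted. The record is a Poisson process with intensity $\mathcal I_t=t\mathcal I_1+(1-t)\mathcal I_0$.

Both $\mathcal I_0$ and $\mathcal I_1$ give mass $BN$ to species with an appearance. On the remaining species, $\mathcal I_0-\mathcal I_1$ is a positive measure of mass $BN$. Thus $\int|\mathrm d\mathcal I_1-\mathrm d\mathcal I_0|\le3BN$. The Kullback–Leibler divergence of the record at $t=1/2+h$ from the record at $t=1/2$ is therefore at most

$$h^2\int\frac{(\mathrm d\mathcal I_1-\mathrm d\mathcal I_0)^2}{\mathrm d\mathcal I_{1/2}}\le6h^2BN.$$

For $h=(48BN)^{-1/2}$, Pinsker's inequality bounds their total variation distance by $1/4$.

The record determines $\tilde p_1,\dots,\tilde p_{d-1}$. It also contains the first $n_d$ observations of sample $d$, unless $G_{d,n_d}/T_d>u$. For a large constant $B$, this exception has probability at most $1/8$. The two laws of the data are then within total variation distance $1/2$. Under one of them, any estimator makes an error of at least $h/2$ with probability at least $1/4$. □

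The theorem also gives information on the realized populations, including species that have not been sampled. For $\boldsymbol x\in\mathbb N^d$, let $Q(\boldsymbol x)$ be the number of species that are among the $x_i$ most abundant in population $i$ for every $i$.

**Corollary 6.** *Under any fixed model dominated by $\mathbb P_\phi$,*

$$\sup_{\boldsymbol x\in\mathbb N^d,\ |\boldsymbol x|\ge N}\frac{|Q(\boldsymbol x)-\hat C(\boldsymbol x)|}{|\boldsymbol x|}=O_P(N^{-1/2}).$$

**Proof.** It suffices to work under $\mathbb P_\phi$. Abundance in population $i$ decreases with $z_i$, so

$$\big|Q(\boldsymbol x)-\#\{s:\boldsymbol z(s)\le\boldsymbol x\}\big|\le\sum_i\big|\#\{s:z_i(s)\le x_i\}-x_i\big|.$$

Apply Lemma 10 to the indicators of these sets for $|\boldsymbol x|\le R$, with $\kappa=R^{-1/2}$. This gives $\mathbb E\sup_{|\boldsymbol x|\le R}|Q(\boldsymbol x)-C(\boldsymbol x)|\lesssim\sqrt R$ for $R\ge1$. Divide by $R$ and sum over $R=2^jN$, $j\ge1$. Theorem 5 and homogeneity then allow us to replace $C$ by $\hat C$. □

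## 5. A common discount and the Lévy–Clayton copula

The estimator in Theorem 4 involves a search over $\Phi$. When all discounts equal some unknown $\sigma$, as in [15], an explicit formula attains the same rate.

Let $\hat\sigma$ be the point of $[\sigma_-,\sigma_+]$ nearest to $-\log\hat R_1$, with $\hat\sigma=\sigma_+$ if $\hat R_1=0$. Put $\hat{\boldsymbol\sigma}=(\hat\sigma,\dots,\hat\sigma)$. For $\boldsymbol x\in(0,1]^d$, define

$$\tilde C_k(\boldsymbol x)=\frac{\Gamma(1-\hat\sigma)}{1-e^{-1}}\sum_{l=0}^{\lfloor\log_2k\rfloor}2^{l\hat\sigma}\,S_{\hat{\boldsymbol\sigma}}\hat V_l\Big(l\log2-\frac{\log\boldsymbol x}{\hat\sigma}\Big). \tag{10}$$

Each term is a finite sum, over the observed species, of the piecewise linear functions appearing in the proof of Lemma 1.

**Corollary 7.** *If $\sigma_1=\dots=\sigma_d$, then $\sup_{(0,1]^d}|\tilde C_k-C|=O_P(k^{-1/2})$ as $k\to\infty$, under any fixed model dominated by $\mathbb P_\phi$.*

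**Proof.** Work under $\mathbb P_\phi$, and compute $U$ and $V_l$ at $(\phi,\boldsymbol A)$. Both $\hat\sigma-\sigma$ and $\boldsymbol A-\boldsymbol1$ are $O_P(k^{-1/2})$. In particular, $2^{l|\hat\sigma-\sigma|}=O_P(1)$ uniformly over the terms of (10).

For $m=2^l\le k$, take $\kappa=c(m^{1+\sigma}/k)^{1/2}$ in (8). This gives $\mathbb E[2^{l\sigma}Y_l/k]\lesssim k^{-1/2}2^{-l(1-\sigma)/2}$. Replacing $\hat V_l$ by $V_l$ in (10) therefore costs $O_P(k^{-1/2})$.

After this replacement, the $l$-th summand equals $2^{l(\hat\sigma-\sigma)}S_{\hat{\boldsymbol\sigma}}V_l(\boldsymbol t)$, where $\boldsymbol t=-\hat\sigma^{-1}\log\boldsymbol x$. Since $|V_l|\lesssim2^{-l/2}$ on $O_0$, removing the factors $2^{l(\hat\sigma-\sigma)}$ also costs $O_P(k^{-1/2})$. The remaining sum telescopes. By (2) and (6), it equals $(1-e^{-1})C(\boldsymbol x)/\Gamma(1-\sigma)+O_P(k^{-1/2})$, uniformly in $\boldsymbol x$. □

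**Example 1.** For the copula (1), $C_\lambda(1,\dots,1)=d^{-1/\lambda}$. Formula (10) thus estimates the free parameter $\lambda$ at rate $k^{-1/2}$, without any evaluation of the partition probability function.

The case $d=2$, $\lambda=1/\sigma$ of [15] also shows exactly how much information sampling destroys. The Lévy density is proportional to $(y_1+y_2)^{-2-\sigma}$, so $v=y_1/(y_1+y_2)$ is uniform and independent of $y_1+y_2$. Multiply this density by $1+hP_j(v)$, where $P_j$ is the orthonormal Legendre polynomial of degree $j\ge1$ on $[0,1]$. An exact observation of $v$ has Fisher information one at $h=0$.

Suppose instead that both samples are run up to a common fixed time. An observed species has total count $m$ with probability $\sigma\Gamma(m-\sigma)/\{m!\,\Gamma(1-\sigma)\}$, and this count is split binomially with parameter $v$. Given $m$, the second moment of $\mathbb E[P_j(v)\mid\text{counts}]$ is the Bernstein–Durrmeyer eigenvalue [5]. It equals $m!(m+1)!/\{(m-j)!(m+j+1)!\}$ for $m\ge j$, and zero otherwise. Summing over $m$ by Gauss' formula for ${}_2F_1(j-\sigma,j+2;2j+2;1)$, we find that the information per observed species is

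$$\frac{\Gamma(1+\sigma)}{\Gamma(1-\sigma)}\,\frac{\Gamma(j-\sigma)\,\Gamma(j+2)}{\Gamma(j)\,\Gamma(j+2+\sigma)}\asymp j^{-2\sigma}.$$

So fine features of the dependence do lose almost all their information. By Theorem 5, this loss does not affect the rate for the copula itself.

**Example 2.** In a hierarchical Pitman–Yor process, $\tilde p_0$ is PD$(\sigma_0,\theta_0)$ and, given $\tilde p_0$, the $\tilde p_i$ are independent PD$(\beta_i,\theta_i)$ processes with base measure $\tilde p_0$. Assume that all discounts are positive.

When all strengths vanish, the $\tilde p_i$ are the normalizations of

$$\tilde\mu_i=\sum_sJ_s^{1/\beta_i}R_{s,i}\,\delta_{Z_s}.$$

Here the $J_s$ are the jumps of a $\sigma_0$-stable CRM with total mass $T_0$, and the $R_{s,i}$ are independent positive $\beta_i$-stable variables. See [3] for representations of this kind.

This is (3) with $\sigma_i=\sigma_0\beta_i$ and $z_i(s)=J_s^{-\sigma_0}R_{s,i}^{-\sigma_i}/\Gamma(1-\sigma_i)$. The points $J_s^{-\sigma_0}$ form a Poisson process of constant rate, so $\Lambda$ is homogeneous. General strengths correspond to a density proportional to $T_0^{-\theta_0}\prod_i(T_iT_0^{-1/\beta_i})^{-\theta_i}$. The model is therefore dominated by some $\mathbb P_\phi$ whenever each $\sigma_0\beta_i$ lies in $[\sigma_-,\sigma_+]$.

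The same argument covers compound random measures [13] with a $\sigma$-stable directing measure and scores having a finite positive moment of order $\sigma$. The additive stable model of [17] corresponds to a measure $\Lambda$ carried by the diagonal and the axes.

## 6. Posterior contraction

Fix $\boldsymbol\theta\in[0,\infty)^d$, and place a prior $\pi$ on the parameter $\phi$ of the model (4). Fix also a coordinatewise nondecreasing sequence of sample-size vectors, with every coordinate tending to infinity. The samples may be arbitrarily unbalanced.

Let $\boldsymbol D_n$ be the data at stage $n$, and let $K_{(n)}$ be the corresponding value of $K$. The labels carry no information on $\phi$, so

$$\pi(\mathrm d\phi\mid\boldsymbol D_n)\propto L_n(\phi)\,\pi(\mathrm d\phi),$$

where $L_n(\phi)$ is the probability of the observed partition under $\mathbb P_{\phi,\boldsymbol\theta}$.

Given a constant $M_*$, we say that $\pi$ *contracts at* $\phi$ if, $\mathbb P_\phi$-almost surely, the posterior is well defined and

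$$\pi\Big(\phi':\ \rho(\phi',\phi)>M_*\sqrt{\frac{\log\log K_{(n)}}{K_{(n)}}}\ \Big|\ \boldsymbol D_n\Big)\longrightarrow0. \tag{11}$$

In that case (11) holds almost surely under every model dominated by $\mathbb P_\phi$. In particular, $\boldsymbol\theta$ may be misspecified.

**Theorem 8.** *There is $M_*$, depending only on $(d,\sigma_-,\sigma_+)$, for which the following statements hold.*

(i) *Every prior $\pi$ on $\Phi$ contracts at $\pi$-almost every $\phi$.*

(ii) *For every prior $\pi_0$ on $\Phi$ and every $\eta\in(0,1)$, there is a prior $\pi_1$ such that $(1-\eta)\pi_0+\eta\pi_1$ contracts at every $\phi\in\Phi$.*

The proof is in Appendix B. Part (i) is a quantitative form of Doob's theorem [6] for this model. Part (ii) removes the exceptional set, with no regularity condition on the true homogeneous copula. The prior $\pi_1$ is the same at all stages, though it may depend on $\boldsymbol\theta$ and on the chosen sequence of sample sizes. We prove its existence only, and do not claim that any particular standard prior contracts at every $\phi$.

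## Appendix A. Technical results

**Lemma 9.** *Let $\gamma_m$ be gamma distributed with integer shape $m\ge1$ and unit scale, and let $\zeta=\log(\gamma_m/m)$. Then, for $x>0$ and $0<r<1$,*

$$\mathbb P[|\zeta|>x]\le2e^{-m\min(x,x^2)/3},\qquad\mathbb Ee^{-r\zeta}\le\Gamma(1-r).$$

*Moreover, $\mathbb E|e^{-\sigma\zeta}-1|\lesssim m^{-1/2}$ for $\sigma\in[\sigma_-,\sigma_+]$.*

**Proof.** The Chernoff exponents for the two tails are $m(e^x-1-x)$ and $m(e^{-x}-1+x)$. Both are at least $m\min(x,x^2)/3$. The second bound follows from the convexity of $x^{-r}$, since $\gamma_m/m$ is a mean of standard exponential variables. For the last bound, use $|e^{-\sigma\zeta}-1|\le|\zeta|(1+e^{-\sigma\zeta})$, Hölder's inequality and the first two bounds. □

**Lemma 10.** *Let $\mathcal N$ be a Poisson process with intensity $\mathcal I$. Let $\mathcal F$ be a countable VC-subgraph class with a bounded envelope $F$ such that $\mathcal I\{F>0\}<\infty$. There is $M$, depending only on the VC index, such that for every $\kappa>0$,*

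$$\mathbb E\exp\Big\{\kappa\sup_{f\in\mathcal F}|\mathcal Nf-\mathcal If|\Big\}\le2\exp\Big\{2\int(e^{M\kappa^2F^2}-1)\,\mathrm d\mathcal I\Big\}.$$

**Proof.** By Jensen's inequality, we may replace $\mathcal If$ by $\mathcal N'f$, where $\mathcal N'$ is an independent copy of $\mathcal N$. The difference $\mathcal N-\mathcal N'$ is a Poisson process $(x_s)$ of intensity $2\mathcal I$ with independent symmetric signs $e_s$.

Condition on the points, and put $Y=\sup_f|\sum_se_sf(x_s)|$. The uniform entropy bound for VC classes and sub-Gaussian chaining [22, Theorem 2.6.7 and Corollary 2.2.5] give $\mathbb E_e\exp(Y^2/b^2)\le2$, with $b^2=M\sum_sF(x_s)^2$. Since $\kappa Y\le Y^2/b^2+\kappa^2b^2/4$, we obtain $\mathbb E_ee^{\kappa Y}\le2e^{\kappa^2b^2/4}$, which is trivially true also if $b=0$. The exponential formula for Poisson processes completes the proof. □

**Lemma 11.** *For fixed $\boldsymbol\theta\ge0$, the $\mathbb P_{\phi,\boldsymbol\theta}$-probability of any given finite partition is continuous in $\phi$.*

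**Proof.** The measure $H$ has total mass $d$. We may therefore take $\boldsymbol z(s)=E_s/(d\boldsymbol W_s)$, where the $E_s$ are unit-rate Poisson arrival times and the $\boldsymbol W_s$ are independent with law $H/d$.

Along a convergent sequence of parameters, use the same $E_s$ and couple the $\boldsymbol W_s$ so that each converges almost surely. The jumps (3) then converge. They are dominated by $M(E_s^{-1/\sigma_-}+E_s^{-1/\sigma_+})$, which is almost surely summable, so they converge in $\ell^1$.

The limiting total masses are positive. Hence the conditional probability of the partition and the product $\prod_iT_i^{-\theta_i}$ both converge almost surely. The latter is bounded in $L^2$, so the expectations converge. □

## Appendix B. Proof of Theorem 8

For $j\ge2$, put

$$\epsilon_j=M_0\sqrt{2^{-j}\log j},\qquad B_j=\{\phi':\rho(\phi',\hat\phi_{2^j})>\epsilon_j\}.$$

By Theorem 4, we can choose $M_0$, depending only on $(d,\sigma_-,\sigma_+)$, so that

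$$\sup_\phi\mathbb P_{\phi,\boldsymbol\theta}[\phi\in B_j]\le M_1j^{-3}, \tag{B.1}$$

where $M_1$ may depend on $\boldsymbol\theta$.

For a prior $\pi$, let $\mathcal E_j(\pi)$ be the event that, for some $n$ with $K_{(n)}\ge2^j$,

$$\int_{B_j}L_n\,\mathrm d\pi>\frac1j\int L_n\,\mathrm d\pi. \tag{B.2}$$

Set $W(\pi)=\sum_{j\ge2}\mathbb 1_{\mathcal E_j(\pi)}$. This is a function of $\pi$, the infinite partition and the auxiliary times.

Consider the joint law under which $\phi\sim\pi$ and the data follow $\mathbb P_{\phi,\boldsymbol\theta}$. The conditional probability of $\{\phi\in B_j\}$, given $\boldsymbol D_n$ and all the auxiliary times, is a nonnegative martingale in $n$. By (B.1), its mean is at most $M_1j^{-3}$.

When $K_{(n)}\ge2^j$, the set $B_j$ is determined by the conditioning variables. Since the auxiliary times are independent of the parameter and the data, the martingale then equals $\pi(B_j\mid\boldsymbol D_n)$. Doob's maximal inequality bounds the probability of $\mathcal E_j(\pi)$ by $M_1j^{-2}$. Thus, for every prior,

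$$\int\mathbb E_{\phi,\boldsymbol\theta}[W(\pi)]\,\pi(\mathrm d\phi)\le M_1. \tag{B.3}$$

Suppose that $\mathbb E_{\phi,\boldsymbol\theta}W(\pi)<\infty$ for a given $\phi$, and that the posterior is almost surely well defined. By (B.1) and the Borel–Cantelli lemma, almost surely $\phi\notin B_j$ and $\mathcal E_j(\pi)$ fails for all large $j$. For such $j$, and for $2^j\le K_{(n)}<2^{j+1}$, we obtain

$$\pi\big(\rho(\cdot,\phi)>2\epsilon_j\mid\boldsymbol D_n\big)\le\pi(B_j\mid\boldsymbol D_n)\le1/j.$$

Since $K_{(n)}\to\infty$ and the measures $\mathbb P_{\phi,\boldsymbol\theta}$ and $\mathbb P_\phi$ are equivalent, $\pi$ contracts at $\phi$ with $M_*=4M_0$. Together with (B.3), this proves (i).

For (ii) we use Ky Fan's inequality [9]. It states that if $\mathcal K$ is a nonempty compact convex subset of a Hausdorff topological vector space, and $h:\mathcal K^2\to\mathbb R$ is lower semicontinuous in its first argument and concave in its second, then some $\nu^*\in\mathcal K$ satisfies

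$$\sup_{\nu'}h(\nu^*,\nu')\le\sup_\nu h(\nu,\nu).$$

Let $\mathcal K$ be the set of probability measures on $\Phi$, with the weak topology. It is compact, convex and metrizable. Fix a parameter $\phi_0$ with a Lévy–Clayton copula. Under $\phi_0$ every species has positive weight in every population, so every finite partition has positive probability. Define

$$\pi_\nu=(1-\eta)\pi_0+\frac\eta2\delta_{\phi_0}+\frac\eta2\nu,\qquad h_0(\nu,\nu')=\int\mathbb E_{\phi,\boldsymbol\theta}[W(\pi_\nu)]\,\nu'(\mathrm d\phi).$$

The posterior under $\pi_\nu$ is always well defined. Since $\pi_\nu\ge\eta\nu/2$, inequality (B.3) gives $h_0(\nu,\nu)\le2M_1/\eta$.

Fix a realization of the infinite partition and the auxiliary times. The set $B_j$ is open, and $L_n$ is continuous by Lemma 11. With $\pi=\pi_\nu$, the left side of (B.2) is therefore lower semicontinuous in $\nu$, and the right side is continuous. It follows that the set of $\nu$ for which $\mathcal E_j(\pi_\nu)$ occurs is open. Hence $W(\pi_\nu)$ is lower semicontinuous in $\nu$, and so is $h_0(\nu,\nu')$ by Fatou's lemma.

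The function $h=\min\{h_0,\,1+2M_1/\eta\}$ is real-valued, lower semicontinuous in $\nu$ and concave in $\nu'$. Ky Fan's inequality provides $\nu^*$ with $h(\nu^*,\nu')\le2M_1/\eta$ for all $\nu'$. Taking $\nu'=\delta_\phi$, we conclude that

$$\mathbb E_{\phi,\boldsymbol\theta}W(\pi_{\nu^*})\le2M_1/\eta\qquad\text{for every }\phi\in\Phi.$$

Thus $\pi_{\nu^*}$ contracts at every $\phi$, which proves (ii) with $\pi_1=(\delta_{\phi_0}+\nu^*)/2$. □
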